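# Bayesian Model Averaging over Decision Trees Does Not Smooth: Exact Risk, Sharp Jensen Gap and Commitment Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

How much better is the posterior average of decision trees than one tree drawn from the posterior? We settle this for smooth class probabilities in any fixed dimension $d$, with Dirichlet-Multinomial leaves, continuous split thresholds, and a class of priors containing every Catalan-exponential prior and the Chipman prior. There are three results. First, when no partial derivative of the truth vanishes, averaging removes a fraction $(\log N)^{-2/3+o(1)}$ of the Kullback–Leibler risk of a single posterior tree. The epistemic entropy reported by the posterior is the same vanishing fraction of its error. Second, we find the risk of the average with its exact constant. It has order $(\log N/N)^{2/(d+2)}$, and the constant does not depend on the prior. In quadratic loss this formula holds for every positive $C^2$ truth. Third, we obtain the exact sample complexity of averaging, show that an entropy criterion commits too early by a factor $(\log(1/\varepsilon))^{(d+2)/3+o(1)}$, and give a closed-form statistic that estimates the true loss with vanishing relative error. The proofs show that label noise pins the thresholds. The main tool is a rigidity estimate for nearly optimal partitions into boxes.

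## 1 Introduction

A Bayesian decision tree predicts by Bayesian model averaging (BMA) over recursive partitions. Jakaite and Schetinin (2026) ask how much data is needed before one can commit to this average. Assuming that the truth is itself a finite tree, they bound the risk of the average by the mean risk of its trees, through Jensen's inequality. They propose the collapse of entropy as the signal to commit.

When class probabilities vary gradually, the Jensen bound could be very wasteful. An average of step functions with shifted steps can be smooth, and for this reason some random forests converge polynomially faster than their trees. The posterior is spread over a continuum of thresholds, so one might expect the same of BMA. We prove that this does not happen, and we determine how small the benefit is.

**Jensen gap and epistemic entropy (Section 6.2).** Let $R_{\rm BMA}$ be the Kullback–Leibler (KL) risk of the average, and $R_{\rm tree}$ that of one posterior tree. Let $U$ be the expected epistemic entropy, which is the excess log-loss that the posterior believes it will incur. For a smooth truth with nonvanishing partial derivatives, Theorem 6.2 gives
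$$
\frac{R_{\rm tree}-R_{\rm BMA}}{R_{\rm BMA}}=(\log N)^{-2/3+o(1)},\qquad \frac{U}{R_{\rm BMA}}=(\log N)^{-2/3+o(1)} .
$$
The exponent is the same for every dimension, number of classes and admissible prior.

**Exact risk (Sections 6.3 and 6.4).** With $C$ classes, Theorem 6.3 gives
$$
R_{\rm BMA}\sim \frac d2\,12^{-d/(d+2)}\,Q\left(\frac{(C-1)\log N}{(d+2)N}\right)^{2/(d+2)},
$$
where $Q$ is an explicit integral of the truth. Theorem 6.4 removes the condition on derivatives for quadratic loss.

**Commitment (Section 7).** These results give the sample size needed for a prescribed risk, and the smaller sample size at which the entropy wrongly reports that this risk has been reached. A statistic computed from leaf counts reports the loss correctly.

**The mechanism (Sections 3–5).** The following heuristic guides the proof. Each leaf costs order $\log N$ in marginal likelihood, which fixes its ideal side lengths. Distorting the leaves by a relative amount $\delta$ costs $\delta^2\log N$ per leaf, and gains $\sqrt{\delta\log N}$ by fitting noise. The two balance at a gain of $(\log N)^{1/3}$. An exact identity converts this gain into posterior variance, whereas the error per leaf has order $\log N$. The main difficulty is to bound the gain over all trees, whose leaves can be rearranged in many ways at almost no cost.

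**Related work.** Domingos (2000) and Minka (2000) argued that BMA behaves more like selection than like an ensemble. Coram (2006, Section 4.1.7) observed in simulations that the posterior mean of a step-function prior remains a staircase as the sample grows. To our knowledge, neither the risk of this mean nor the size of the Jensen gap was known, even for $d=1$.

*Bayesian trees.* Ročková and van der Pas (2020) and Jeong and Ročková (2023) prove upper bounds on posterior contraction for smoothness at most one. Castillo and Ročková (2021) show that a logarithmic loss in supremum norm is unavoidable for dyadic Bayesian CART. Heo and Jeong (2026) give a contraction lower bound for additive trees. Lower bounds on posterior draws do not bound the risk of the posterior mean, which lies outside the model. Rousseau and Szabó (2020) show that bias dominates posterior spread for sieve priors, with a $\sqrt{\log N}$ ratio of radii. In their examples the basis or partition is fixed once the dimension is given.

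*Forests.* Arlot and Genuer (2014) and Mourtada et al. (2020) prove polynomial gains from averaging partitions drawn independently of the data.

*Methods.* The ideal leaf density comes from the usual high-resolution quantisation calculation (Gersho, 1979). The cube-root balance for a single split is classical (Kim and Pollard, 1990; Bühlmann and Yu, 2002). For $d=1$, the heuristic above resembles the elastic chain in a Brownian potential studied by Otto et al. (2025), where every dyadic scale contributes comparably. Our chaining has the same feature. Section 3.1 combines coding, bracketing and fractional likelihoods (Barron and Cover, 1991; Wong and Shen, 1995; Zhang, 2006). The identity in Section 6.1 is related to covariance penalties (Efron, 2004) and to the leave-one-out calculations of Watanabe (2010).

**Paper organisation.** Section 2 sets out the model. Sections 3–5 analyse the posterior, and Section 6 derives the risk results. Section 7 treats commitment, and Section 8 discusses scope.

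## 2 Model

### 2.1 Decision trees and leaf model

We observe $N$ independent copies $(X_i,Y_i)$ of $(X,Y)\in(0,1]^d\times\{1,\dots,C\}$, where $C\ge2$. The law of $X$ and its density are both written $\mu$, and $p_y(x)=P(Y=y\mid X=x)$.

A *box* is a product of intervals $(a,a']$ in the cube, and $|B|$ is its volume. A tree $T$ consists of a binary topology $\tau$ with $k$ leaves, together with a variable and a threshold at each internal node. Its leaves are boxes that partition the cube.

Each leaf $B$ carries an independent $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ vector $\theta_B$, with $\alpha>0$ fixed. If $B$ contains $N_B$ observations, $N_{B,y}$ of them in class $y$, its posterior mean is
$$\hat p_{B,y}=\frac{N_{B,y}+\alpha}{N_B+C\alpha}.$$
Write $\theta(x)$ and $\hat p_T(x)$ for the corresponding step functions.

### 2.2 Tree prior

Given $\tau$, each split variable is uniform on $\{1,\dots,d\}$, and each threshold is uniform on the side of the box being cut. The law of $\tau$ satisfies the following condition.

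**Condition P.** For some $a_1,a_2>0$, we have $\sum_\tau\pi(\tau)e^{a_1k}<\infty$ and $\pi(\tau)\ge(2+\operatorname{depth}\tau)^{-a_2k}$.

The Catalan-exponential prior $\pi(\tau)\propto e^{-\gamma(k-1)}/C_{k-1}$ satisfies it for every $\gamma>0$. Here $C_{k-1}\le4^{k-1}$ is the Catalan number counting topologies (Denison et al., 1998; Jakaite and Schetinin, 2026).

The prior of Chipman et al. (1998) splits a node at depth $j$ with probability $\alpha_s(1+j)^{-\beta}$, where $0<\alpha_s<1$ and $\beta>0$. It also satisfies Condition P, because beyond a fixed depth it is dominated by a subcritical branching process.

### 2.3 Risks and assumptions

Let $\langle\cdot\rangle$ denote posterior expectation over $(T,\theta)$, and $\mathbb E$ expectation over the data. The BMA predictor is $\bar p=\langle\theta\rangle=\langle\hat p_T\rangle$. With $\mathcal L(q)=\int \mathrm{KL}(p(x)\|q(x))\,d\mu$, put
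$$
R_{\rm BMA}=\mathbb E\,\mathcal L(\bar p),\qquad R_{\rm tree}=\mathbb E\langle\mathcal L(\hat p_T)\rangle,\qquad U=\mathbb E\int\langle \mathrm{KL}(\theta(x)\|\bar p(x))\rangle\,d\mu .
$$
The last integrand equals $H(\bar p(x))-\langle H(\theta(x))\rangle$, the epistemic part of the predictive entropy (Hüllermeier and Waegeman, 2021).

We write $|\cdot|$ for the Euclidean norm, and define
$$
\|f\|^2=\int\sum_y\frac{f_y^2}{p_y}\,d\mu,\qquad I_v=\sum_y\frac{(\partial_vp_y)^2}{p_y},\qquad Q=\int\Big(\mu(x)^d\prod_{v=1}^dI_v(x)\Big)^{1/(d+2)}dx .
$$

**Condition S.** On the closed cube, $\mu$ is positive and Lipschitz, $p$ is $C^2$, and $p_y\ge b>0$ for all $y$.

**Condition ND.** On the closed cube, $I_v>0$ for every $v$.

For example, a logistic model with nonzero coefficients and uniform features satisfies both. All three conditions are assumed throughout, except that Theorem 6.4 drops ND.

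### 2.4 Scales and conventions

Set $\nu=(C-1)/2$ and
$$
\Lambda=\log N,\quad \ell=\log\Lambda,\quad \lambda=\frac{(C-1)\Lambda}{d+2},\quad h=\Big(\frac\lambda N\Big)^{1/(d+2)},
$$
$$
K=h^{-d},\quad n=Nh^d,\quad D=K\Lambda^{1/3}\ell^2 .
$$
Then $Nh^2=K\lambda$, $nh^2=\lambda$ and $\nu\log n=\lambda+O(\ell)$.

The ideal leaf density $\rho$ and ideal side lengths $h_v$ are defined by
$$
\rho=K\Big(12^{-d}\mu^d\prod_vI_v\Big)^{1/(d+2)},\qquad N\mu I_vh_v^2=12\lambda\rho. \tag{2.1}
$$
They satisfy $\prod_vh_v=1/\rho$. The functions $\rho/K$ and $h_v/h$ are positive, Lipschitz and independent of $N$. Finally, put
$$
\varphi=\Big(1+\frac d2\Big)\lambda\rho,\qquad F=\int\varphi\,dx,\qquad r_N=\frac{d\lambda}{2N}\int\rho\,dx=\frac d2\,12^{-d/(d+2)}Qh^2 .
$$

Constants $A,c>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,C,\mu,p$ and the prior. They may change from line to line. We take $N$ large. An event is *overwhelming* if its complement has probability $O(N^{-10})$.

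We use Bernstein's inequality in the following form. Except with probability $2e^{-z}$,
$$
\Big|\sum_if(X_i,Y_i)-N\mathbb Ef\Big|\lesssim\sqrt{Nz\,\mathbb Ef^2}+z\sup|f|. \tag{2.2}
$$

## 3 Leaf Analysis

For a constant $M$ fixed in Lemma 3.2, call a box *regular* if
$$\operatorname{diam}B\le Mh\quad\text{and}\quad|B|\ge h^d/M, \tag{3.1}$$
and *irregular* otherwise. Every side of a regular box has order $h$, and a tree has at most $MK$ regular leaves.

### 3.1 Irregular leaves

The prior allows arbitrarily thin leaves, including empty ones. We first show that they cannot profit much from noise.

Let $u_1,\dots,u_{k-1}\in(0,1)$ be the relative positions of the cuts in their boxes. Under the prior they are independent and uniform. Define
$$
\mathcal E_B=N\int_B|\theta_B-p|^2d\mu,\qquad \mathcal E=\sum_{B\text{ irr}}\mathcal E_B,
$$
$$
\mathcal C=k+\sum_j\log\frac1{u_j(1-u_j)}+\sum_{B\text{ irr}}\log(2+N\mu(B)),\qquad \Gamma=\mathcal E+\mathcal C .
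$$
Let $q$ equal $\theta$ on irregular leaves and $p$ on regular leaves. Put $\mathrm{LR}=\prod_iq_{Y_i}(X_i)/p_{Y_i}(X_i)$.

**Proposition 3.1 (Irregular leaves).** There is $\kappa>0$ such that, on an overwhelming event,
$$\int \mathrm{LR}\;e^{2\kappa\Gamma}\,d\pi(T,\theta)\le N^{16}.$$
The same $\kappa$ works for any deterministic rule declaring boxes irregular.

*Proof.* *Step 1: a uniform bound on $\mathrm{LR}$.* We describe $(T,\theta)$ approximately by a word of length $O(\mathcal C)$ in a prefix code. The topology, the variables and a flag for each irregular leaf take $O(k)$ bits.

For each side $(a,a']$ of each node, record $j=\lceil-\log_2(a'-a)\rceil$, $\lfloor2^ja\rfloor$ and $\lfloor2^ja'\rfloor$. A child differs from its parent in one side only. If that side shrinks by a factor $u$, its new index $j'$ satisfies $0\le j'-j\le1+\log_2(1/u)$. Given the parent's record, each new rounded endpoint has at most $3\cdot2^{j'-j}$ possible values. Writing $j'-j$ in unary, the child costs $O(1+\log(1/u))$ bits.

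For each irregular leaf, also record $j_B=\lceil\log_2(2+N\mu(B))\rceil$ in unary, $j_B$ further binary digits of each endpoint, and the vector $\theta_B^+=2^{-j_B}\lceil2^{j_B}\theta_B\rceil$. This costs $O(j_B)$ bits.

The word determines boxes $B^-\subseteq B\subseteq B^+$, the first possibly empty, with $\mu(B^+\setminus B^-)\lesssim2^{-j_B}\mu(B)\le1/N$. It therefore determines
$$q^+=\sum_{B\text{ irr}}\theta_B^+1_{B^+}+p\,1_{(\bigcup B^-)^c}.$$
We have $q^+\ge q$ and $\int\sum_yq_y^+\,d\mu\le1+Ak/N$. So the likelihood ratio of $q^+$ has mean at most $e^{Ak}$. Apply Markov's inequality to each word and sum by Kraft's inequality. On an overwhelming event,
$$\mathrm{LR}\le N^{10}e^{A_0\mathcal C}\quad\text{for all }(T,\theta), \tag{3.2}$$
for a constant $A_0$.

*Step 2: a fractional moment.* Let $0<\epsilon\le1/2$. We have $q_y^{1-\epsilon}p_y^\epsilon\le(1-2\epsilon)q_y+2\epsilon\sqrt{q_yp_y}$ and $|\sqrt q-\sqrt p|^2\ge|q-p|^2/4$. Hence $\mathbb E\,\mathrm{LR}^{1-\epsilon}\le e^{-\epsilon\mathcal E/4}$.

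Take $\kappa=\epsilon/16$ and $A_1=A_0+1$, and bound the factor $\mathrm{LR}^\epsilon$ by (3.2). The expectation of the integral in the statement, restricted to that event, is at most
$$N^5\int\exp(\epsilon A_1\mathcal C-\epsilon\mathcal E/8)\,d\pi. \tag{3.3}$$

Let $p_B$ be the $\mu$-average of $p$ on $B$, so that $\mathcal E_B\ge N\mu(B)|\theta_B-p_B|^2$. The Dirichlet density is bounded within distance $b/2$ of $p_B$. Thus the prior mean of $e^{-z|\theta_B-p_B|^2}$ is at most $\min(1,Az^{-\nu})$. Each irregular leaf therefore contributes to (3.3) a factor at most
$$\sup_{z>0}\,(2+z)^{\epsilon A_1}\min\{1,A(\epsilon z)^{-\nu}\}.$$
This tends to one as $\epsilon\to0$, as one sees by separating $z\le\epsilon^{-2}$ from $z>\epsilon^{-2}$.

Each cut contributes $\int_0^1[u(1-u)]^{-\epsilon A_1}du$, and each leaf a further $e^{\epsilon A_1}$. These also tend to one. For small fixed $\epsilon$, the integral in (3.3) is at most $\sum_\tau\pi(\tau)e^{a_1k}<\infty$. Markov's inequality completes the proof. ∎

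**Lemma 3.2 (Choice of $M$).** If $M$ is large enough, every irregular box and every $\theta_B$ satisfy
$$\kappa\big[\mathcal E_B+\log(2+N\mu(B))\big]\ge2\int_B\varphi\,dx .$$

*Proof.* Constants in this proof do not depend on $M$. The right side is at most $AK\Lambda|B|$.

If $|B|<h^d/M$, concavity of the logarithm gives
$$\log(2+N\mu(B))\ge MK|B|\log(1+cn/M)\ge cMK\Lambda|B| .$$

For the other case, we claim that the variance of $p$ under the uniform law on $B$ is at least $c(\operatorname{diam}B)^2$. For small boxes with sides $w_v$, the linear Taylor term has variance $\sum_v|\partial_vp|^2w_v^2/12$, and the remainder is uniformly $O((\operatorname{diam}B)^2)$. The closed, possibly degenerate boxes with diameter above a fixed constant form a compact set. On this set the variance is continuous, and it is positive by ND. This proves the claim.

Hence $\operatorname{diam}B>Mh$ implies $\mathcal E_B\ge cM^2K\Lambda|B|$. ∎

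We fix such an $M$, large enough that every box whose sides are within a factor two of $(h_v(x))_v$, for some $x$, is regular.

### 3.2 Regular leaves

For a box $B$ with centre $x_B$ and sides $w_v$, put $t_v(x)=w_v/h_v(x)$ for $x\in B$. Define
$$
s_B(x)=1_B(x)\sum_v(x_{B,v}-x_v)\,\partial_vp(x),\qquad W(B)=\sum_i\frac{s_{B,Y_i}(X_i)}{p_{Y_i}(X_i)} .
$$
The function $s_B$ is the linearised error of replacing $p$ by a constant on $B$. Its class coordinates sum to zero, so $W(B)$ is centred.

With $\mathbf e_y$ the $y$-th unit vector, also put
$$
S(B)=\sum_{X_i\in B}\big(\mathbf e_{Y_i}-p(X_i)\big),\qquad Z(B)=\int\prod_{X_i\in B}\frac{\theta_{B,Y_i}}{p_{Y_i}(X_i)}\,d\pi(\theta_B).
$$

For regular $B$, freezing the Lipschitz coefficients at $x_B$ and using (2.1) gives
$$
\frac N2\|s_B\|^2=\frac{N\mu(x_B)|B|}{24}\sum_vI_v(x_B)w_v^2+O(\lambda h)=\frac\lambda2\int_B\rho|t|^2dx+O(\lambda h). \tag{3.4}
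$$

Let $\xi=h\Lambda^{-3}$. A *grid box* has endpoints in $\xi\mathbb Z$ and diameter at most $Mh$. There are $O(K\Lambda^{6d})$ grid boxes. For regular $B$, let $B^\circ$ be the largest grid box inside $B$. We will use the following count, valid for $1\le L\le\Lambda$:
$$
\text{a set of size }O(K\Lambda^{6d})\text{ has }e^{O(K\ell/L)}\text{ subsets of size }O(K/L). \tag{3.5}
$$

**Lemma 3.3 (Uniform expansions).** On an overwhelming event the following hold simultaneously.

(a) Every box has $N_B\lesssim N\mu(B)+\Lambda$ and $\min_y\hat p_{B,y}\gtrsim1/\Lambda$.

(b) Every regular box has $N_B\asymp n$, $|S(B)|^2\lesssim n\Lambda$, $n|\hat p_B-p(x_B)|^2\lesssim1+|S(B)|^2/n$, and
$$
\log Z(B)=W(B)-\lambda\int_B\rho\Big(\frac{|t|^2}2+\frac1{\prod_vt_v}\Big)dx+O\Big(\ell+\frac{|S(B)|^2}n\Big).
$$

(c) If $B$ is regular and the endpoints of $B'$ are within $\xi$ of those of $B$, then $|W(B)-W(B')|\le1$.

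(d) Every tree has $\sum_{B\text{ reg}}|S(B)|^2/n\lesssim K\ell$.

*Proof.* Each function below is indexed by one or two boxes, and (2.2) holds for all of them at once with $z=A\Lambda$. To see this, take a union bound over endpoints in $N^{-20}\mathbb Z$. On an overwhelming event no two observations are within $2N^{-20}$ in any coordinate. Rounding a box to this grid then moves $O(1)$ observations and changes the other terms negligibly.

(a) Apply (2.2) to the class counts. If $N\mu(B)\ge A\Lambda$, each class count has order $N\mu(B)$. Otherwise $N_B\lesssim\Lambda$, and $\hat p_{B,y}\ge\alpha/(N_B+C\alpha)$.

(b) The first two bounds follow directly from (2.2). The function $1_B(p-p(x_B))$ is $O(h)$. Its mean is $O(h^{d+2})$, by symmetry about $x_B$ and because $\mu$ is Lipschitz. Its sample sum is therefore $O(\Lambda)$. So the vector $\tilde p$ of class frequencies in $B$ satisfies
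$$\tilde p-p(x_B)=\frac{S(B)+O(\Lambda)}{N_B}.$$
Since $\hat p_B=\tilde p+O(1/n)$, the third bound follows.

All coordinates of $\tilde p$ exceed $b/2$, so Stirling's formula gives
$$
\log Z(B)=\sum_{X_i\in B}\log\frac{p_{Y_i}(x_B)}{p_{Y_i}(X_i)}+N_B\mathrm{KL}(\tilde p\|p(x_B))-\nu\log N_B+O(1).
$$
The second term is $O(1+|S(B)|^2/n)$. The third is $-\lambda+O(\ell)$, and $\int_B\rho/\prod_vt_v\,dx=1$ because $\prod_vt_v=\rho|B|$.

The summands of the first term differ from those of $W(B)$ by $O(h^2)$. By (2.2), the first term equals
$$W(B)-N\int_B\mathrm{KL}(p(x)\|p(x_B))\,d\mu+o(1)=W(B)-\tfrac N2\|s_B\|^2+o(1).$$
Now apply (3.4).

(c) The function $f=(s_B-s_{B'})_y/p_y$ is centred and $O(h)$, with $N\mathbb Ef^2\lesssim nh^2\Lambda^{-3}\lesssim\Lambda^{-2}$. Its sum is $O(\Lambda^{-1/2})$ by (2.2).

(d) By (2.2), $|S(B)-S(B^\circ)|^2\lesssim n$. Condition on the features, on the overwhelming event that every grid box contains $O(n)$ of them. The vectors $S(B^\circ)$ of disjoint grid boxes are then independent. By Hoeffding's inequality, $\exp(c|S(B^\circ)|^2/n)$ has conditional mean at most two. Apply Markov's inequality to the product over a family of at most $MK$ disjoint grid boxes, and take a union bound using (3.5) with $L=1$. ∎

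The integrand in (b) is minimised at $t=\mathbf 1=(1,\dots,1)$. Indeed, $1/\prod_vt_v\ge1-\sum_v\log t_v\ge1-\sum_v(t_v-1)$, so
$$
\frac{|t|^2}2+\frac1{\prod_vt_v}-\Big(1+\frac d2\Big)\ge\frac{|t-\mathbf 1|^2}2 . \tag{3.6}
$$
Near $\mathbf 1$, the left side is also $O(|t-\mathbf 1|^2)$.

## 4 Rigidity of Nearly Optimal Trees

Define the *strain* $\zeta_T(x)$ to be $|t(x)-\mathbf 1|$ on regular leaves and $1$ on irregular leaves. It is uniformly bounded. Put
$$
\delta(T)^2=\int\zeta_T^2\,dx,\qquad s_T=\sum_{B\text{ reg}}s_B,\qquad W(T)=\sum_{B\text{ reg}}W(B).
$$

### 4.1 An entropy bound

Fix a coordinate $v$, and let $\sigma_T(x)=\sum_{B\text{ reg}}(x_{B,v}-x_v)1_B(x)$. When the strain is small, $\sigma_T$ is nearly periodic along lines in direction $v$. It can therefore be reconstructed from widely spaced sections, however the leaves are arranged in the other directions.

**Lemma 4.1 (Reconstruction from sections).** Let $\Lambda^{-1}\le\delta\lesssim1$ and $1\le L\le\Lambda$. There is a deterministic family of $e^{O(K\ell/L)}$ functions, each bounded by $O(h)$, such that every $T$ with $\delta(T)\le\delta$ has a member $f$ with
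$$\int(\sigma_T-f)^2dx\lesssim h^2L\delta .$$

*Proof.* *Construction.* Write $x=(z,x')$ with $z=x_v$. For $d=1$, the variable $x'$ ranges over one point of mass one. Divide $(0,1]$ into equal intervals $J$ of length between $Lh$ and $2Lh$.

In each $J$, choose $z_J$ so that the measure of the irregular part of the section $\{z=z_J\}$ is at most its average over $J$. Call the regular leaves meeting this section the *anchors* of $J$. Their projections on $x'$ are disjoint. There are thus $O(h^{1-d})$ anchors per interval and $O(K/L)$ in total.

For an anchor $B_0$, let $x^\circ$ be the centre of $B_0^\circ$ and let $w=h_v(x^\circ)$. For $z\in J$ and $x'$ in the projection of $B_0^\circ$, let $f$ be the $w$-periodic function of $z$ that equals $x_v^\circ-z$ on $(x_v^\circ-w/2,\,x_v^\circ+w/2]$. Set $f=0$ elsewhere.

The pairs $(J,B_0^\circ)$ determine $f$, and each grid box can be paired with only $O(1)$ intervals. The count follows from (3.5).

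*Error away from the anchors.* The irregular leaves have total volume at most $\delta^2$. By the choice of $z_J$, the set where $f$ was defined to be zero has volume at most $\delta^2+O(\Lambda^{-3})$. It contributes $O(h^2\delta)$.

*Error along an anchored line.* Fix $J$, an anchor $B_0$, and $x'$ in the projection of $B_0^\circ$. Let $J^+$ be the $Mh$-neighbourhood of $J$ in $(0,1]$, and put
$$\Delta=\xi+\int_{J^+}\zeta_T(z,x')\,dz .$$
Call the intersection of a leaf with this line its *trace*.

On $J^+$ we have $h_v=w+O(Lh^2)$. A regular trace inside $J^+$ therefore has length
$$w+O\Big(Lh^2+\int_{\rm trace}\zeta_T\,dz\Big).$$
An irregular trace has length exactly $\int_{\rm trace}\zeta_T\,dz$.

Let $B$ be a regular leaf whose trace meets $J$. All traces from $B_0$ to $B$ lie in $J^+$, and $O(L)$ of them are regular. Add their lengths and use $L^2h^2\le\xi$. This shows that $B$ has width $w+O(\Delta)$, and that $x_{B,v}$ is within $O(\Delta)$ of $x_v^\circ+w\mathbb Z$.

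On the part of its trace in $J$, we thus have $|\sigma_T-f|\lesssim\Delta$ outside a set of length $O(\Delta)$. Both functions are $O(h)$, so this leaf contributes $O(h^2\Delta)$ to the squared error. There are $O(L)$ such leaves, and the irregular part of $J$ has length at most $\Delta$. Hence
$$\int_J(\sigma_T-f)^2dz\lesssim Lh^2\Delta .$$

Integrate over $x'$ and sum over the $O(1/(Lh))$ intervals. The sets $J^+$ have bounded overlap, and $\int\zeta_T\,dx\le\delta$. The total is $O(Lh^2\delta+h\xi)=O(Lh^2\delta)$. ∎

### 4.2 The gain from noise

**Proposition 4.2 (Uniform noise bound).** On an overwhelming event, every tree satisfies
$$|W(T)|\lesssim K\ell^{3/2}\sqrt{1+\Lambda\delta(T)} .$$
Consequently, for each fixed $a>0$,
$$|W(T)|\le aK\Lambda\delta(T)^2+O_a(D). \tag{4.1}$$

*Proof.* Fix $v$ and one of the $O(\ell)$ values $\delta=2^j/\Lambda$, $j\ge0$, needed to cover the range of $\delta(T)$. Consider trees with $\delta(T)\le\delta$. The contribution of coordinate $v$ to $W(T)$ is $\mathbb W(\sigma_T)$, where
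$$\mathbb W(f)=\sum_if(X_i)\,\partial_v\log p_{Y_i}(X_i)$$
is centred for every fixed $f$.

Let $L_*$ be the largest power of two not exceeding $\max(1,1/\delta)$. For $L=1,2,4,\dots,L_*$, let $f_L$ be the approximation from Lemma 4.1. Define $f_{1/2}$ like $\sigma_T$, with each $B$ replaced by $B^\circ$, and put $f_{2L_*}=0$. These two functions also obey the count and error bound of that lemma, by (3.5) and because $L_*\delta\ge1/2$.

Thus $f_L-f_{2L}$ belongs to a deterministic set of $e^{O(K\ell/L)}$ functions, each with supremum $O(h)$ and squared integral $O(h^2L\delta)$. Apply (2.2) with $z=AK\ell/L$, which is much larger than $\Lambda$. On an overwhelming event, uniformly in $T$,
$$
|\mathbb W(f_L-f_{2L})|\lesssim\sqrt{Nh^2L\delta\cdot K\ell/L}+hK\ell\lesssim K\sqrt{\Lambda\delta\ell}.
$$
Sum over the $O(\ell)$ scales and over $v$. This bounds $\sum_{B\text{ reg}}W(B^\circ)$, which differs from $W(T)$ by $O(K)$ by Lemma 3.3(c). Choosing the smallest admissible $\delta$ proves the first claim.

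For (4.1), apply Young's inequality to $K\ell^{3/2}\sqrt{\Lambda\delta}=(K\Lambda\delta^2)^{1/4}D^{3/4}$. ∎

## 5 Posterior Concentration

Let $\Omega$ be the intersection of the overwhelming events above. Let
$$Z=\int\prod_BZ(B)\,d\pi(T)$$
be the marginal likelihood divided by the true likelihood. We first show that fitting noise raises $\log Z$ strictly above $-F$.

**Proposition 5.1 (Lower bound on the evidence).** We have $\mathbb E[1_\Omega(\log Z+F)]\gtrsim K\Lambda^{1/3}$.

*Proof.* *A nearly ideal tree.* Divide the cube into $\lceil h^{-1/2}\rceil^d$ equal blocks. In a block with centre $x_0$ and side $w_0$, divide coordinate $v$ into $2\lceil w_0/(2h_v(x_0))\rceil$ equal parts. The resulting cells have $t=\mathbf 1+O(\sqrt h)$. Pair neighbouring cells along the first coordinate into dominoes. The number of dominoes has order $K$.

Build a tree by cutting out the blocks and then the dominoes, one coordinate at a time. Always split a row of $j$ pieces into $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ pieces. The depth is $O(\Lambda)$.

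Put $u=a\Lambda^{-1/3}$ for a small constant $a$. Cut each domino, of length $2w$, at distance $uw$ to the left or right of its middle. Let $W^-$ and $W^+$ be the sums of $W(B)$ over the two resulting leaves. Choose the cut with the larger sum, and call the tree $T^*$.

*Its gain.* The difference $W^+-W^-$ is a sum of $N$ independent centred terms of size $O(h)$. Between the two possible cuts, the leaf centres differ by order $h$, on a strip of volume of order $uh^d$. By ND, the variance is at least $c\Lambda u$. The fourth moment is at most a constant times the squared variance. Hölder's inequality therefore gives $\mathbb E|W^+-W^-|\gtrsim\sqrt{\Lambda u}$.

Since $W^\pm$ are centred, $\mathbb E\max(W^+,W^-)=\frac12\mathbb E|W^+-W^-|$. Also $|W(T^*)|\lesssim N$ always. Hence
$$\mathbb E[1_\Omega W(T^*)]\ge cK\sqrt{\Lambda u}.$$

*Its prior neighbourhood.* Consider the trees with the topology and variables of $T^*$ whose thresholds are each within $\xi$ of those of $T^*$. The topology and variables have prior mass $e^{-O(K\ell)}$ by Condition P.

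Locating a threshold in a side of length $w'$ costs $O(1+\log(w'/\xi))$ in log-probability. The $O(\sqrt K)$ block cuts cost $O(\Lambda)$ each. Inside a block, cutting a row of $j$ pieces costs $O(\ell+\log j)$. Over the repeated halving of a row of $j_0$ pieces, the terms $\log j$ sum to $O(j_0)$. The neighbourhood therefore has mass $e^{-O(K\ell)}$.

All its trees have only regular leaves, with $|t-\mathbf 1|\lesssim u$. On $\Omega$, Lemma 3.3(b)–(d) and the sentence after (3.6) give
$$\log Z+F\ge W(T^*)-AK\Lambda u^2-AK\ell .$$
Here $c$ and $A$ do not depend on $a$. The expectation in the statement is at least $(c\sqrt a-Aa^2)K\Lambda^{1/3}-AK\ell$. Take $a$ small. ∎

**Proposition 5.2 (Strain and noise under the posterior).** We have
$$
\mathbb E\big[1_\Omega\langle\Gamma+K\Lambda\delta(T)^2\rangle\big]\lesssim D,\qquad K\Lambda^{1/3}\lesssim\mathbb E\langle W(T)\rangle\lesssim D .
$$

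*Proof.* On $\Omega$, Lemmas 3.2 and 3.3 and inequality (3.6) show that every $(T,\theta)$ satisfies
$$
\sum_{B\text{ reg}}\log Z(B)-\kappa\Gamma\le-F-\frac\lambda2\int\rho\,\zeta_T^2\,dx+W(T)+AK\ell . \tag{5.1}
$$
Put $G=\kappa\Gamma+\frac\lambda2\int\rho\,\zeta_T^2\,dx$. It does not depend on the parameters of the regular leaves. Integrating these out, and using (5.1) and Proposition 3.1, we obtain
$$
Z\langle e^{G-W}\rangle=\int e^{G-W}\,\mathrm{LR}\prod_{B\text{ reg}}Z(B)\,d\pi\le N^{16}e^{-F+AK\ell}.
$$
By Jensen's inequality, on $\Omega$,
$$\log Z+F+\langle G\rangle\le\langle W\rangle+AK\ell. \tag{5.2}$$

Take expectations on $\Omega$. Since $G\ge0$, Proposition 5.1 gives the lower bound on $\mathbb E\langle W\rangle$.

Next, $G\gtrsim\Gamma+K\Lambda\delta(T)^2$, so (4.1) gives $W\le G/2+AD$. Substituting this in (5.2) and using Proposition 5.1 again yields $\mathbb E[1_\Omega\langle G\rangle]\lesssim D$. Both upper bounds follow. The complement of $\Omega$ is negligible for $\mathbb E\langle W\rangle$, because $|W|\lesssim N$. ∎

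**Remark 5.3.** These arguments are unaffected by changing the number of observations by a factor $1+O(1/N)$. In particular, Proposition 5.2 holds for $N+1$ observations with $h$, $M$ and the functions $s_T$ unchanged.

## 6 BMA Risk

### 6.1 Posterior variance

We first show that $s_T$ accounts for nearly all of a tree's error. Put $g_T=\hat p_T-p-s_T$. On a regular leaf,
$$\theta_B-p-s_B=(\theta_B-\hat p_B)+(\hat p_B-p(x_B))+O(h^2).$$
On $\Omega$, the first term has conditional variance $O(1/n)$. By Lemma 3.3(b) and (d), the regular leaves contribute $O(K\ell)$ to $N\langle\|\theta-p-s_T\|^2\rangle$. The irregular leaves contribute $O(\langle\mathcal E\rangle)$. Off $\Omega$ the norm is bounded. Proposition 5.2 gives
$$
\mathbb E\langle\|\theta-\hat p_T\|^2\rangle+\mathbb E\langle\|g_T\|^2\rangle=\mathbb E\langle\|\theta-p-s_T\|^2\rangle\lesssim\frac DN\asymp h^2\ell^2\Lambda^{-2/3}. \tag{6.1}
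$$

Let $\mathcal B=\{x:\min_y\bar p_y(x)<b/2\}$. Since $|s_T|\lesssim h$, we have $|\langle g_T\rangle|\ge b/4$ on $\mathcal B$. Therefore
$$\mathbb E\,\mu(\mathcal B)\lesssim\mathbb E\langle\|g_T\|^2\rangle\lesssim D/N. \tag{6.2}$$

Using posterior covariances, define the positive semidefinite form
$$
[f,f']=\mathbb E\int_{\mathcal B^c}\sum_y\frac{\operatorname{Cov}(f_y(x),f'_y(x))}{\bar p_y(x)}\,d\mu,\qquad V=[\hat p_T,\hat p_T].
$$
Thus $V$ measures disagreement between posterior trees.

**Proposition 6.1 (Disagreement between trees).** We have
$$\ell^{-4}D/N\lesssim V\lesssim D/N,\qquad \mathbb E\langle\|\theta-\bar p\|^2\rangle\lesssim D/N .$$

*Proof.* Add an independent observation $(X,Y)$, and mark quantities computed from $N+1$ observations by a prime. Bayes' rule gives $\langle f\rangle'=\langle f\,\theta_Y(X)\rangle/\bar p_Y(X)$. The function $s_T$ does not depend on the data. By exchangeability,
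$$
\frac{\mathbb E\langle W'(T)\rangle'}{N+1}=\mathbb E\Big\langle\frac{s_{T,Y}(X)}{p_Y(X)}\Big\rangle'=\mathbb E\int\sum_y\frac{\langle s_{T,y}\,\hat p_{T,y}\rangle}{\bar p_y}\,d\mu .
$$
Since $\sum_ys_{T,y}=0$, the last integrand equals $\sum_y\operatorname{Cov}(s_{T,y},\hat p_{T,y})/\bar p_y$. It is $O(h)$ everywhere. So (6.2) gives
$$[s_T,\hat p_T]=\frac{\mathbb E\langle W'(T)\rangle'}{N+1}+O(hD/N). \tag{6.3}$$
By Proposition 5.2 and Remark 5.3, this lies between $c\ell^{-2}D/N$ and $AD/N$.

Now $[s_T,\hat p_T]=V-[g_T,\hat p_T]$. By Cauchy–Schwarz and (6.1), $|[g_T,\hat p_T]|\lesssim\sqrt{VD/N}$. It follows first that $V\lesssim D/N$. It then follows that $\ell^{-2}D/N\lesssim\sqrt{VD/N}$, which is the lower bound.

Finally, $\mathbb E\langle\|\theta-\bar p\|^2\rangle\lesssim\mathbb E\langle\|\theta-\hat p_T\|^2\rangle+V+\mathbb E\mu(\mathcal B)$. ∎

### 6.2 Jensen gap and epistemic entropy

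**Theorem 6.2 (Sharp exponent).** Under Conditions P, S and ND,
$$
\frac{(\log\log N)^{-2}}{(\log N)^{2/3}}\lesssim\frac{R_{\rm tree}-R_{\rm BMA}}{r_N}\lesssim\frac{(\log\log N)^{3}}{(\log N)^{2/3}}
$$
and
$$
\frac{(\log\log N)^{-2}}{(\log N)^{2/3}}\lesssim\frac{U}{r_N}\lesssim\frac{(\log\log N)^{2}}{(\log N)^{2/3}} .
$$

*Proof.* Let $\psi(z)=z-1-\log z\ge0$. For $0<a\le1$ and $a\le z\le2/b$,
$$(z-1)^2\lesssim\psi(z)\lesssim(z-1)^2\log(e/a). \tag{6.4}$$
Since $\langle\hat p_T\rangle=\bar p$,
$$
\langle\mathcal L(\hat p_T)\rangle-\mathcal L(\bar p)=\int\sum_yp_y\big\langle\psi(\hat p_{T,y}/\bar p_y)\big\rangle\,d\mu .
$$
Restricting the integral to $\mathcal B^c$ and using (6.4) gives $R_{\rm tree}-R_{\rm BMA}\gtrsim V$.

On $\Omega$, Lemma 3.3(a) lets us take $a\asymp1/\Lambda$ in (6.4) outside $\mathcal B$. It also bounds the integrand by $O(\ell)$ on $\mathcal B$. Off $\Omega$, all losses are $O(\Lambda)$. By (6.2) and Proposition 6.1,
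$$\ell^{-4}D/N\lesssim R_{\rm tree}-R_{\rm BMA}\lesssim\ell D/N .$$

Pinsker's inequality gives $U\gtrsim V$. Outside $\mathcal B$, we have $\mathrm{KL}(\theta\|\bar p)\le(2/b)|\theta-\bar p|^2$. On $\mathcal B$, the integrand of $U$ is at most $\log C$. Thus $\ell^{-4}D/N\lesssim U\lesssim D/N$.

It remains to note that $D/N\asymp r_N\ell^2\Lambda^{-2/3}$. ∎

### 6.3 Exact risk

**Theorem 6.3 (Exact learning curve).** Under Conditions P, S and ND,
$$
\mathbb E|\mathcal L(\bar p)-r_N|+\mathbb E\langle|\mathcal L(\hat p_T)-r_N|\rangle\lesssim r_N\frac{\log\log N}{(\log N)^{1/3}} .
$$
In particular $R_{\rm BMA}\sim R_{\rm tree}\sim r_N$, and $r_N$ may be replaced by $R_{\rm BMA}$ in Theorem 6.2.

*Proof.* Sum (3.4) over the regular leaves. On them $|t|^2=d+O(\zeta_T)$, and the remaining volume is at most $\int\zeta_T\,dx\le\delta(T)$. Hence
$$\tfrac12\|s_T\|^2=r_N+O\big(h^2\delta(T)+h^3\big). \tag{6.5}$$
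By Proposition 5.2,
$$\mathbb E\langle\delta(T)\rangle\lesssim\ell\Lambda^{-1/3}. \tag{6.6}$$

Work on $\Omega$. On regular leaves, Lemma 3.3(b) gives $|\hat p_T-p|\lesssim h$. There the KL divergence equals $\frac12\sum_y(s_{T,y}+g_{T,y})^2/p_y+O(h^3)$. On irregular leaves it equals $\sum_yp_y\psi(\hat p_{T,y}/p_y)$, which is $O(\ell|g_T|^2)$ by (6.4). Therefore
$$\mathcal L(\hat p_T)=\tfrac12\|s_T\|^2+O\big(h^3+h\|g_T\|+\ell\|g_T\|^2\big).$$
Off $\Omega$ the loss is $O(\Lambda)$. Equations (6.1), (6.5) and (6.6) give the bound for $\hat p_T$.

Finally, $\langle\mathcal L(\hat p_T)\rangle-\mathcal L(\bar p)$ is nonnegative, and Theorem 6.2 bounds its mean. This gives the bound for $\bar p$. ∎

### 6.4 Truths with vanishing derivatives

**Theorem 6.4 (All smooth truths).** Under Conditions P and S alone,
$$\tfrac12\,\mathbb E\|\bar p-p\|^2=r_N+o(h^2),\qquad\mathbb E\langle\|\theta-\bar p\|^2\rangle=o(h^2).$$
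If there is even one point at which all $d$ partial derivatives of $p$ are nonzero, the ratio of the quadratic risks of the average and of one posterior tree tends to one.

*Proof.* Fix $0<\eta<1$. Define $\rho,h_v,\varphi,F$ with $\max(I_v,\eta)$ in place of $I_v$, and let $r_N^\eta$ be the resulting value of $r_N$. Put
$$\mathcal G=\{x:\min_vI_v(x)\ge\eta\},\qquad\omega=\eta^{1/(d+2)}.$$
In this proof $A$ and $O(\cdot)$ do not depend on $\eta$ or $M$, while $o(\cdot)$ is taken at fixed $\eta$. We have $\rho\le AK$ everywhere and $\rho\le A\omega K$ outside $\mathcal G$.

Call a box regular if it satisfies (3.1) and meets $\mathcal G$. The earlier results carry over as follows.

- Proposition 3.1 holds with the same $\kappa$.
- Lemma 3.2 holds for irregular boxes meeting $\mathcal G$, with $M$ depending on $\eta$. Its proof needs nonzero derivatives at only one point of the box.
- Lemma 3.3 holds for all boxes satisfying (3.1), with one change. On boxes meeting $\mathcal G$ we have $\max(I_v,\eta)=I_v+O(h)$, so (3.4) is unchanged. On the others, the formula for $\log Z(B)$ is a lower bound.
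- One application of (2.2), with (3.5) and Lemma 3.3(c), gives $\sum_BW(B)=o(K\Lambda)$ on an overwhelming event. This is uniform over disjoint families satisfying (3.1). We use it in place of Proposition 4.2.

The construction in Proposition 5.1, with $u=0$, gives $\log Z\ge-F-o(K\Lambda)$ on $\Omega$. Inequality (5.1) holds with $2\int_{\mathcal G^c}\varphi\,dx\le A\omega K\Lambda$ added to its right side. Hence (5.2) yields
$$\Big\langle\kappa\Gamma+\frac\lambda2\int\rho\,\zeta_T^2\,dx\Big\rangle\le(A\omega+o(1))K\Lambda\quad\text{on }\Omega. \tag{6.7}$$

The quantities in (6.1) and (6.2) are therefore at most $(A\omega+o(1))h^2$. The argument for (6.3) gives $[s_T,\hat p_T]=o(h^2)$. As in Proposition 6.1, it follows that
$$\mathbb E\langle\|\theta-\bar p\|^2\rangle\le(A\omega+o(1))h^2 .$$

By (3.4),
$$\Big|\tfrac12\|s_T\|^2-r_N^\eta\Big|\le\frac{A\lambda}N\int\rho\,(\zeta_T+\zeta_T^2)\,dx+o(h^2).$$
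By (6.7) and Cauchy–Schwarz, the mean of this is at most $(A\sqrt\omega+o(1))h^2$. The same bound then holds for $|\frac12\mathbb E\langle\|\theta-p\|^2\rangle-r_N^\eta|$.

Now use $\|\bar p-p\|^2=\langle\|\theta-p\|^2\rangle-\langle\|\theta-\bar p\|^2\rangle$. Let $N\to\infty$ and then $\eta\to0$, so that $r_N^\eta/h^2\to r_N/h^2$. This proves both displayed claims.

The hypothesis of the last claim says that $Q>0$. The risk of $\hat p_T$ lies between those of $\bar p$ and $\theta$, so the claim follows. ∎

**Remark 6.5.** A fixed grid with about $N^{d/(d+2)}$ cells has quadratic risk $O(N^{-2/(d+2)})$. When $Q>0$, the average is therefore worse than the best single tree by a diverging factor.

## 7 Decision-Theoretic Implications

### 7.1 Entropy as a commitment threshold

Let $N_{\min}(\varepsilon)$ be the smallest sample size from which on $R_{\rm BMA}\le\varepsilon$. Define $N_{\rm ent}(\varepsilon)$ in the same way, with $U$ in place of $R_{\rm BMA}$.

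**Corollary 7.1 (Sample complexity).** As $\varepsilon\to0$,
$$
N_{\min}(\varepsilon)\sim\frac{C-1}{2}\,12^{-d/2}\Big(\frac{dQ}{2\varepsilon}\Big)^{(d+2)/2}\log\frac1\varepsilon,\qquad
\frac{N_{\min}(\varepsilon)}{N_{\rm ent}(\varepsilon)}=\Big(\log\frac1\varepsilon\Big)^{(d+2)/3+o(1)} .
$$

*Proof.* The equation $r_N=\varepsilon$ is equivalent to $N/\lambda=12^{-d/2}(dQ/2\varepsilon)^{(d+2)/2}$. Its solution has $\lambda\sim\nu\log(1/\varepsilon)$. Theorem 6.3 gives the first formula. Inverting $U=r_N\Lambda^{-2/3+o(1)}$ in the same way gives the second. ∎

At $N_{\rm ent}(\varepsilon)$, the actual risk exceeds the target $\varepsilon$ by a factor $(\log(1/\varepsilon))^{2/3+o(1)}$.

### 7.2 A closed-form commitment statistic

Although the spread of the posterior misses the error, its leaf counts determine it. Define
$$\widehat R=\frac{d(C-1)}{4N}\Big\langle\sum_B\log(1+N_B)\Big\rangle .$$
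This involves no unknown quantity and can be computed from posterior samples.

**Theorem 7.2 (Estimating the realised loss).** We have $\mathbb E|\widehat R-\mathcal L(\bar p)|\lesssim r_N\ell\Lambda^{-1/3}$. In particular, $\widehat R/\mathcal L(\bar p)\to1$ in probability.

*Proof.* Work on $\Omega$. Each regular leaf has $\nu\log(1+N_B)=\lambda+O(\ell)$. The number of regular leaves is
$$\sum_{B\text{ reg}}\int_B\frac{\rho}{\prod_vt_v}\,dx=\int\rho\,dx+O(K\delta(T)).$$
By Lemma 3.3(a), the irregular leaves contribute $O(\ell\Gamma)$ to the sum in $\widehat R$. Hence
$$N|\widehat R-r_N|\lesssim K\Lambda\langle\delta(T)\rangle+K\ell+\ell\langle\Gamma\rangle .$$
Off $\Omega$, the statistic is bounded, since $\sum_B\log(1+N_B)\le N$. Apply Proposition 5.2, (6.6) and Theorem 6.3. ∎

## 8 Discussion

For smooth class probabilities, posterior trees make nearly the same error, so their average retains it.

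**Practical implications.** To first order, one interpretable tree drawn from the posterior predicts as well as the full average. Agreement among sampled trees understates the error, and $\widehat R$ is the appropriate quantity to compare with a tolerance. These statements concern the exact posterior, so better mixing of a sampler would not change them.

**Prior choice.** The leading constant and the exponent $2/3$ are the same for all priors satisfying Condition P, and for all $\alpha$. At a smooth truth, the choice between Catalan and Chipman priors affects only lower-order terms of the sample complexity.

**Extensions.** The proof relies on the logarithmic cost of a leaf in the marginal likelihood. WAIC weights, which Jakaite and Schetinin (2026) use, lack this cost and are not covered. Sums of trees, and posteriors tempered at a rate depending on $N$, would also need separate analyses.

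**Limitations.** The results are asymptotic, for a fixed truth, fixed dimension and deterministic sample sizes. The corrections decay logarithmically, so averaging may still help at moderate $N$. The powers of $\log\log N$ in Theorem 6.2 do not match, and the sharp exponent is proved only under ND. Our threshold prior is uniform on the side of the cell. Priors that use the observed range or a minimum leaf count depend on the data, and identity (6.3) does not apply to them as it stands.
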